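\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Co}{C^{(\mathrm{open})}}
\newcommand{\Cc}{C^{(\mathrm{closed})}}
\newcommand{\Fo}{F^{(\mathrm{open})}}
\newcommand{\Fc}{F^{(\mathrm{closed})}}

\begin{document}

\title{Joint Communication and Sensing with a Separate Markov Target: A Critical Rate for Closing the Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint communication and sensing (JCAS) when a transmitter with a finite input alphabet sends a message to a receiver and causally tracks a separate Markov target.
Past echoes predict the target, so one might expect an encoder that reacts to them (closed loop) to beat one that does not (open loop) at every rate below capacity.
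We show that it does not.
The target may be any irreducible aperiodic finite chain seen through noisy echoes, or a stable Gauss-Markov process with nonsingular process noise and missed detections. Its memory need not be weak.
If distinct inputs have distinct output laws at the receiver, the closed and open loop capacity-distortion functions are exactly equal wherever the slope of the latter is below a positive threshold.
Under two nondegeneracy conditions, this covers a whole interval of rates below capacity.
We then treat beam pointing, where the echo depends on the input only through the beam and the receiver can tell which beam is used.
There the threshold is sharp: closing the loop strictly helps at every interior point of the tradeoff with a larger slope.
We evaluate the threshold in closed form for one family of scalar targets.
\end{abstract}

\section{Introduction}\label{sec:introduction}
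A Joint Communication and Sensing (JCAS) transmitter uses one waveform both to carry data and to probe its surroundings.
Since it hears its own echoes, it can adapt the waveform to what it has learned.
We ask when this adaptation improves the tradeoff between rate and sensing accuracy.

The answer is known at two extremes.
For i.i.d. states, the rate-distortion approach of \cite{zhang,ahmadipour} gives a single letter tradeoff that open loop codes achieve.
For a state that never changes, \cite{chang} shows that closing the loop can strictly improve the tradeoff between rate and detection exponent.
Moving targets lie in between.
Lindstrom and Bloch \cite{lindstrom} formulate the problem for Markov states with an encoder that may use the echoes, analyze open loop strategies, and specialize to beam pointing with a target that is separate from the receiver.
For closed loop systems with memory, \cite{chen,nikbakht} give multi-letter expressions, \cite{nikbakht} searches for policies by reinforcement learning, and \cite{mohajer} derives an outer bound from a belief-state control problem.
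To our knowledge, it has not been determined at which rates closed loop codes outperform open loop codes for a Markov target.

We work in the model of \cite{lindstrom} with a separate receiver and finitely many inputs, which have distinct laws at the receiver.
The target is an irreducible aperiodic finite chain with noisy echoes, or a stable Gauss-Markov process with nonsingular process noise.
Our results are as follows.
\begin{enumerate}
\item Reacting to echoes that the receiver has not seen adds noise to the communication link. The distortion saved by adaptation is at most a constant times the rate lost to this \emph{self-noise}, uniformly over all strategies and block lengths (Theorem \ref{thm:linear}).
\item Consequently, the closed loop capacity-distortion function equals the open loop one wherever the slope is at most $1/\kappa$, for a finite constant $\kappa$. Suppose also that the output laws are linearly independent and that the capacity-achieving inputs can be arranged to sense better than they do when drawn i.i.d. Then equality holds at all rates above some rate strictly below capacity (Theorem \ref{thm:main}).
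\item If the echo depends on the input only through a beam that the receiver can identify, then $1/\kappa$ is the exact threshold. When $\kappa>0$, the range of equality disappears if the receiver is also given the echoes (Theorem \ref{thm:sharp}).
\item For beam switching with a scalar Kalman filter and missed detections, we bound $\kappa$ explicitly on both sides. The bounds meet when detections are noiseless and have probability $1/2$ (Theorem \ref{thm:kalman}).
\end{enumerate}

The closest earlier phenomenon is due to Xu, Chen, Weissman, and Zhang \cite{xu}; see also \cite{yang}.
They show that sufficiently noisy causal state information at the encoder does not increase the capacity of a binary-input channel whose i.i.d. state is known at the decoder.
Their threshold concerns the quality of the observation.
Ours concerns the rate, and it is present however informative the noisy echoes are and however slowly the target mixes.
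Our proofs use Shannon strategies \cite{shannon}, single-coordinate resampling in the spirit of \cite{efron}, standard filter stability arguments \cite{cappe,bougerol}, and the analyticity of pressure \cite{ruelle}.

Section \ref{sec:notation} fixes notation and Section \ref{sec:model} states the model.
Section \ref{sec:main} gives the general results, and Section \ref{sec:beam} treats beam pointing.
Proofs are in the appendices.

\section{Notation}\label{sec:notation}
We write $x_j^i\triangleq(x_j,\dots,x_i)$ and $x^n\triangleq x_1^n$.
A finite input sequence $w$ is a \emph{word}, $|w|$ is its length, $uw$ is a concatenation, and $\emptyset$ is the empty word.
Relative entropy is $\KL(\cdot\|\cdot)$, total variation distance is $\TV(\cdot,\cdot)\in[0,1]$, and $h_b$ is the binary entropy function.
The semidefinite order is $\preceq$.
Logarithms are natural.

\section{System Model}\label{sec:model}
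At time $i$, the transmitter sends $X_i$ over a memoryless channel $P_{YZ|XS}$ with state $S_i$.
The receiver observes $Y_i$ and the transmitter observes the echo $Z_i$.
The state $(S_i)_{i\geq0}$ is a stationary Markov chain with marginal $\pi$, independent of the message and unaffected by the inputs.
The following assumptions hold throughout.
\begin{enumerate}[align=left,label=\textbf{Assumption \arabic*},leftmargin=0.7em]
\item The receiver is separate from the target: $P_{YZ|XS}=W_x(dy)\,V(dz|x,s)$. The alphabet $\mathcal X$ is finite, and $\mathcal Y,\mathcal Z$ are standard Borel spaces.
\item Distinct inputs have distinct output laws: $\tau\triangleq\min_{x\neq x'}\TV(W_x,W_{x'})>0$.
\item The target follows one of two models.
\begin{itemize}
\item[(F)] The state and estimate alphabets are finite, the distortion $d\geq0$ is arbitrary, and the transition matrix $\Pi$ is irreducible and aperiodic. The echoes are noisy, meaning that there are $\eta\in(0,1)$ and probability measures $\nu_x$ with $V(\cdot|x,s)\geq\eta\nu_x$ for all $x,s$.
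\item[(G)] Given $S_{i-1}$, the state $S_i$ is $\mathcal N(AS_{i-1},Q)$, where $A$ has spectral radius below one and $Q\succ0$. The stationary covariance is $\Sigma$. With probability $p_x$, independently of everything else, input $x$ returns an echo distributed as $\mathcal N(B_xS_i,\Lambda_x)$ with $\Lambda_x\succeq0$. Otherwise it returns a ``miss'' symbol. The distortion is squared error.
\end{itemize}
\end{enumerate}
Model (F) includes echoes in additive Gaussian noise at any finite signal to noise ratio.
Model (G) leads to the intermittent Kalman filter of \cite{sinopoli}.

An $(M,n)$ code consists of
\begin{enumerate}
\item encoding functions $f_i:[1;M]\times\mathcal Z^{i-1}\to\mathcal X$,
\item causal estimators $\hat S_i=g_i(X^i,Z^i)$,
\item a decoder $h:\mathcal Y^n\times\mathcal S^n\to[1;M]$.
\end{enumerate}
As in \cite{lindstrom}, the message is uniform, and the decoder knows the states but not the echoes.
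The code is \emph{open loop} if no $f_i$ depends on the echoes.
Let $P_c^{(n)}$ be the maximal probability of decoding error, and let $\Delta^{(n)}\triangleq\frac1n\sum_{i=1}^nE[d(S_i,\hat S_i)]$.

\begin{definition}[Achievability]
A pair $(R,D)$ with $R\geq0$ is achievable if, for every $\varepsilon>0$ and all large $n$, some $(M,n)$ code has $P_c^{(n)}\leq\varepsilon$, $\Delta^{(n)}\leq D+\varepsilon$, and $\frac1n\log M\geq R-\varepsilon$.
The largest achievable $R$ is $\Cc(D)$, or $\Co(D)$ if only open loop codes are allowed.
The value is $-\infty$ if no $R$ is achievable.
\end{definition}

Both regions are closed, and they are convex by time sharing.
They are therefore determined by
\begin{equation}
\Fo(\beta)\triangleq\sup_D\big[\Co(D)-\beta D\big],\qquad
\Fc(\beta)\triangleq\sup_D\big[\Cc(D)-\beta D\big],\qquad\beta\geq0.
\end{equation}
We say that $\Co$ \emph{has slope $\beta$ at $D$} if $D$ attains the first supremum.
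The Shannon capacity of $W$ is denoted $C_W$.

\section{Main Results}\label{sec:main}
Bayesian filtering is the optimal estimator \cite{lindstrom,nikbakht}.
For a prior $b$ and a fixed word $w$ of length $k$, let $J(b,w)$ be its expected distortion at time $k$ when $S_0\sim b$ and $w$ is sent.
In model (F), every prior is called \emph{admissible}.
In model (G), the admissible priors are the Gaussians with covariance $P\preceq\Sigma$, and $J$ depends on $b$ only through $P$.
Bayes updates preserve admissibility.
The total \emph{sensing cost} of a word is
\begin{equation}
c(x^n)\triangleq\sum_{i=1}^nJ(\pi,x^i).
\end{equation}

\begin{lemma}\label{lem:forget}
There are $K<\infty$ and $\rho\in(0,1)$ such that, for all admissible $b,b'$ and all words $w$,
\begin{equation}\label{eqn:forget}
0\leq J(b,w)\leq K,\qquad|J(b,w)-J(b',w)|\leq K\rho^{|w|}.
\end{equation}
With $K_1\triangleq K\rho/(1-\rho)$, all words $u,u',w$ satisfy
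\begin{gather}
|J(\pi,uw)-J(\pi,u'w)|\leq K\rho^{|w|},\label{eqn:holder}\\
c(u)+c(w)-K_1\leq c(uw)\leq c(u)+c(w).\label{eqn:additive}
\end{gather}
\end{lemma}
\begin{proof}See Appendix \ref{apd:forget}.\end{proof}

A \emph{strategy} $f$ of length $n$ is a sequence of maps $X_i=f_i(Z^{i-1})$, $i\leq n$.
A code assigns one strategy to each message, and a word is a strategy that ignores the echoes.
Let $b_i$ be the posterior of $S_i$ given $Z^i$, with $b_0=\pi$.
Since each input is a function of earlier echoes, $b_i$ is the usual Bayes update of $b_{i-1}$ with $(X_i,Z_i)$.
The least total distortion under $f$ is $L(f)\triangleq\sum_{i=1}^nE[J(b_i,\emptyset)]$.

\begin{definition}[Gain and self-noise]
The adaptation gain and the self-noise of a strategy are
\begin{equation}
G(f)\triangleq E[c(X^n)]-L(f),\qquad N(f)\triangleq I(X^n;Y^n|S^n).
\end{equation}
With the supremum taken over strategies of all lengths, define
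\begin{equation}\label{eqn:kappa}
\kappa\triangleq\inf\Big\{k\geq0:\ \sup_f\,[G(f)-kN(f)]<\infty\Big\}.
\end{equation}
\end{definition}

The gain compares $f$ with a transmitter that draws its inputs from the same distribution in advance.
The self-noise is the information that the receiver obtains about input fluctuations that carry no message.
Both vanish for words.
Thus $\kappa$ is the largest distortion saving, in the long run, per nat of self-noise.

\begin{theorem}\label{thm:linear}
Under Assumptions 1--3, there is $\kappa_0<\infty$ such that $G(f)\leq\kappa_0N(f)$ for every strategy of every length.
In particular, $\kappa<\infty$.
\end{theorem}
\begin{proof}See Appendix \ref{apd:linear}.\end{proof}

\begin{remark}
Linearity is essential below, since a bound of order $\sqrt{nN(f)}$ would leave room for a gain at every rate below capacity.
Note also that $N(f)$ is conditioned on $S^n$, so reacting to the true state would cost nothing.
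The proof shows that a strategy cannot react to the state without reacting comparably to the noise in the echoes.
\end{remark}

The next lemma collects the standard coding facts that we need.

\begin{lemma}\label{lem:coding}
For $\beta\geq0$, let $F_n(\beta)\triangleq\frac1n\max_{P_{X^n}}\{I(X^n;Y^n)-\beta E[c(X^n)]\}$.
Then
\begin{equation}\label{eqn:open}
\Fo(\beta)=\lim_{n\to\infty}F_n(\beta)=\sup_nF_n(\beta).
\end{equation}
Moreover, every independently drawn random strategy $U$ of length $n$ with finitely many values satisfies
\begin{equation}\label{eqn:shannon}
n\Fc(\beta)\geq I(U;Y^n|S^n)-\beta E[L(U)].
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{apd:coding}.\end{proof}

We use the block mutual information in (\ref{eqn:open}) because, for inputs with memory, the per-letter sum in \cite[Theorem 1]{lindstrom} only bounds it from above.
We can now state the main result.

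\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta\kappa\leq1$, then $\Fc(\beta)=\Fo(\beta)$. Hence $\Cc(D)=\Co(D)$ wherever $\Co$ has slope at most $1/\kappa$.
\item Suppose that the measures $W_x$ are linearly independent. Let $P^*$ be the capacity-achieving input distribution, and let $D_0\triangleq\lim_n\frac1nE[c(X^n)]$ for i.i.d. $P^*$ inputs. Suppose also that some word $w$ over the support of $P^*$ has $c(w)<|w|D_0$. Then there is $D^*$ with $0\leq\Co(D^*)<C_W$ and
\begin{equation}
\Cc(D)=\Co(D)\qquad\text{for all }D\geq D^*.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:main}.\end{proof}

Linear independence holds, for instance, for every finite constellation in additive Gaussian noise.
When $P^*$ has full support, the condition on $w$ only says that there is an open loop tradeoff at all.
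Indeed, if it fails, open loop codes achieve capacity and their least distortion together.

\begin{remark}
Open loop decoders have no use for $S^n$ under Assumption 1, so Theorem \ref{thm:main} also holds when the decoder does not know the states.
We make no claim about state dependent communication channels, continuous input alphabets, or unstable targets.
\end{remark}

\section{Beam Pointing Example}\label{sec:beam}
Theorem \ref{thm:main} gives a sufficient condition for equality.
We now show that the condition is also necessary for beam pointing, which we model by one more assumption.
\begin{enumerate}[align=left,label=\textbf{Assumption \arabic*},leftmargin=0.7em,start=4]
\item Each input consists of a beam $\gamma$ and a payload symbol from an alphabet that may depend on $\gamma$. The echo law depends on the input only through $\gamma$, and $\gamma$ is almost surely a function of $Y$.
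\end{enumerate}
Let $C_\gamma$ be the capacity of the payload channel under beam $\gamma$.
The beam switching model of \cite{lindstrom} is of this form when a sensing slot reaches the receiver as an erasure.
There the beams are i.i.d., whereas here they may depend on both the message and the echoes.

\subsection{The Critical Rate}
Under Assumption 4, the cost $c$ and the gain $G$ depend only on the beams.
Also $N(f)\geq H(\Gamma^n|S^n)$, with equality if the payload is a fixed function of the beam.
We may therefore compute $\kappa$ over \emph{beam strategies}, with
\begin{equation}
N(f)=H(\Gamma^n|S^n).
\end{equation}
In particular, $\kappa$ does not depend on the payload channels.

\begin{theorem}\label{thm:sharp}
Under Assumptions 1--4,
\begin{equation}\label{eqn:pressure}
\Fo(\beta)=\lim_{n\to\infty}\frac1n\log\sum_{\gamma^n}\exp\Big(\sum_{i=1}^nC_{\gamma_i}-\beta c(\gamma^n)\Big),
\end{equation}
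and this function is real analytic.
Suppose that it is not affine, or equivalently that $0\leq\Co(D)<C_W$ for some $D$.
Then the interior of the open loop tradeoff curve is traced by the strictly decreasing functions
\begin{equation}
D(\beta)=-\tfrac{d}{d\beta}\Fo(\beta),\qquad R(\beta)=\Fo(\beta)+\beta D(\beta),\qquad\beta>0,
\end{equation}
and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Cc(D(\beta))=R(\beta)$ if $\beta\kappa\leq1$, and $\Cc(D(\beta))>R(\beta)$ if $\beta\kappa>1$.
\item Suppose that $\kappa>0$ and that the decoder is also given $Z^n$. Then the open loop function is unchanged, and the closed loop function exceeds it at $D(\beta)$ for every $\beta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:sharp}.\end{proof}

When $\kappa>0$, there is thus a single critical rate $R^*=R(1/\kappa)<C_W$.
Closing the loop is useless at and above $R^*$, and it is strictly useful on the interior of the curve below $R^*$.

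\begin{remark}
Part (b) shows that the range of equality exists because the echoes are private to the transmitter.
Expressions that condition on past echoes, such as $\sum_iI(X^i;Y_i|Z^{i-1})$ in \cite{nikbakht}, do not charge for self-noise and so cannot detect this range.
\end{remark}

\subsection{Beam Switching and Kalman Filtering}
Consider a scalar target in model (G), with $\alpha\triangleq A^2\in(0,1)$ and stationary variance $\sigma^2=Q/(1-\alpha)$.
Beam $0$ communicates and returns no echo.
Beam $1$ senses.
With probability $p$ it returns $S_i$ plus Gaussian noise of variance $\Lambda\geq0$, and with probability $q\triangleq1-p$ it misses.
Define
\begin{equation}
\omega(y)\triangleq\sum_{k\geq1}\alpha^k(1-y^k)=\frac{\alpha(1-y)}{(1-\alpha)(1-\alpha y)},\qquad
\tilde q\triangleq q+\frac{p\Lambda^2}{(Q+\Lambda)^2}.
\end{equation}

\begin{theorem}\label{thm:kalman}
In this model, $\Fo$ is not affine for any $p>0$.
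If $p=1$, then $\kappa=0$.
If $0<p<1$, then
\begin{equation}\label{eqn:kappaBounds}
0<\frac{pq}{h_b(p)}\,\frac{\sigma^4}{\sigma^2+\Lambda}\,\omega(\tilde q)\ \leq\ \kappa\ \leq\ \frac{\sigma^2\omega(q)}{4\log2}.
\end{equation}
In particular, for $\Lambda=0$ and $p=1/2$, the critical slope is
\begin{equation}
\frac1\kappa=\frac{4(1-\alpha)(2-\alpha)\log2}{\alpha\sigma^2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{apd:kalman}.\end{proof}

The case $p=1$ reflects the classical fact that the Kalman covariance does not depend on the measured values \cite{meier}.
In that case, (\ref{eqn:pressure}) gives the whole tradeoff over all codes.
Any miss probability in $(0,1)$ creates a critical rate.

\subsection{Numerical Results}
The range of equality can be large.
Take $\alpha=p=Q=1/2$ and $\Lambda=0$.
Let beam $0$ carry one noiseless bit, and let beam $1$ carry no payload.
Then $C_W=\log3$, about $1.58$ bits, and the critical slope is $\beta=6\log2$.
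For a fixed word, the expected variance obeys $\bar P_t=(1-\gamma_t/2)(\bar P_{t-1}+1)/2$.
The open loop distortion therefore ranges from $1/3$ when always sensing to $5/7$ at capacity.

Changing $\gamma_t$ from $0$ to $1$ lowers $c$ by
\begin{equation}
\frac{\bar P_{t-1}+1}{4}\Big(1+\sum_{k\geq1}2^{-k}\prod_{j=1}^k\big(1-\gamma_{t+j}/2\big)\Big)\in\Big[\frac49,\,1\Big],
\end{equation}
up to end effects that vanish in the limit.
Consider the optimal beam distribution, whose weights are the summands of (\ref{eqn:pressure}).
At the critical slope, the odds of sensing given all other slots lie between $2^{5/3}$ and $2^5$.
The probability $\lambda$ of sensing given the past therefore lies in $[0.76,\,32/33]$.

The rate is the average of $h_b(\lambda)+(1-\lambda)\log2$, so $R^*$ lies between $0.22$ and $1.04$ bits.
The recursion for $\bar P_t$ gives $D(1/\kappa)\leq0.45$.
Closing the loop thus gains nothing on more than two thirds of the open loop distortion range, although it strictly helps below $R^*$.

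\appendices

\section{Proof of Lemma \ref{lem:forget} (Forgetting the prior)}\label{apd:forget}
The function $J$ is bounded by $d_{\max}\triangleq\max d$ in model (F) and by $\tr\Sigma$ in model (G).
We prove the second bound in (\ref{eqn:forget}) for each model, and then deduce (\ref{eqn:holder}) and (\ref{eqn:additive}).

\subsection{Model (F)}
Choose $r\geq1$ and $p_*>0$ such that every entry of $\Pi^r$ is at least $p_*$.
Let $v(z|x,s)\leq1$ be the density of $V(\cdot|x,s)$ with respect to $\sum_{s'}V(\cdot|x,s')$, a measure of total mass $|\mathcal S|$.
Call an echo $z$ \emph{ambiguous} if $\min_sv(z|x,s)\geq\eta/(2|\mathcal S|)$.
The function $\min_sv$ has integral at least $\eta$, and the other echoes contribute at most $\eta/2$ to it.
In every state, the echo is therefore ambiguous with probability at least $\eta/2$.

Fix a word $w$ of length $k$.
Given $Z^k$, the states form an inhomogeneous Markov chain with
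\begin{equation}
\P(S_{t+r}=s'\,|\,S_t=s,Z^k)=\frac{\Omega(s,s')\ell(s')}{\sum_{s''}\Omega(s,s'')\ell(s'')}.
\end{equation}
Here $\Omega(s,s')$ is the joint density of $(Z_{t+1}^{t+r},S_{t+r}=s')$ given $S_t=s$, and $\ell(s')$ is the likelihood of the later echoes.
If $Z_{t+1},\dots,Z_{t+r}$ are all ambiguous, then $\theta\leq\Omega\leq1$ with $\theta\triangleq p_*(\eta/(2|\mathcal S|))^r$.
Every row of the kernel then dominates $\theta\ell(\cdot)/\sum_{s''}\ell(s'')$, so the kernel contracts total variation by the factor $1-\theta$.

Let $J^\circ(b,w)\triangleq\sum_sb(s)J(\delta_s,w)$ be the distortion when $S_0$ is revealed.
There are $\lfloor k/r\rfloor$ disjoint windows of length $r$, and their echoes are independent given the states.
Since $J(\cdot,\emptyset)$ is $d_{\max}$-Lipschitz in total variation,
\begin{equation}\label{eqn:genie}
J(b,w)-J^\circ(b,w)\leq d_{\max}E\big[\TV(P_{S_k|Z^k},P_{S_k|S_0Z^k})\big]\leq d_{\max}\big(1-\theta(\eta/2)^r\big)^{\lfloor k/r\rfloor}.
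\end{equation}

Now write $w=uu'$ with $|u|=j=\lfloor k/2\rfloor$.
Discarding the first $j$ echoes gives $J(b,w)\leq J(b\Pi^j,u')$.
Revealing $S_j$ gives $J(b',w)\geq J^\circ(b'\Pi^j,u')$.
The function $J^\circ$ is linear in the prior, and $\TV(b\Pi^j,b'\Pi^j)\leq(1-p_*)^{\lfloor j/r\rfloor}$.
Together with (\ref{eqn:genie}) applied to $u'$, this proves (\ref{eqn:forget}).

\subsection{Model (G)}
Run two filters with the same inputs and the same misses.
A predicted covariance $\tilde P$ is updated to $\Upsilon(\tilde P)$.
On a miss, $\Upsilon(\tilde P)=\tilde P$.
On a detection, $\Upsilon(\tilde P)$ is the minimum over gains $T$, in the semidefinite order, of
\[
(I-TB_x)\tilde P(I-TB_x)^{\mathsf T}+T\Lambda_xT^{\mathsf T}.
\]
In both cases $\Upsilon$ is monotone, $\Upsilon(\tilde P)\preceq\tilde P$, and $\Upsilon(a\tilde P)\preceq a\Upsilon(\tilde P)$ for $a\geq1$.
All predicted covariances thus lie between $Q$ and $\Sigma$.

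Choose $\theta\in(0,1)$ with $Q\succeq\theta\Sigma$.
If $\tilde P_k\preceq(1+t)\tilde P_k'$ with $t\geq0$, then
\begin{equation}
\tilde P_{k+1}=A\Upsilon(\tilde P_k)A^{\mathsf T}+Q\preceq(1+t)\tilde P'_{k+1}-tQ\preceq\big(1+(1-\theta)t\big)\tilde P'_{k+1}.
\end{equation}
The hypothesis holds at $k=1$ with $t=1/\theta$.
The traces of the posterior covariances at time $k$ therefore differ by at most $\theta^{-1}(1-\theta)^{k-1}\tr\Sigma$.
Averaging over the misses proves (\ref{eqn:forget}).

\subsection{Consequences}
The quantity $J(\pi,uw)$ is the average of $J(b,w)$ over the posterior $b$ after $u$, which gives (\ref{eqn:holder}).
Summing (\ref{eqn:holder}) with $u'=\emptyset$ over the nonempty prefixes of $w$ gives the lower bound in (\ref{eqn:additive}).
The upper bound holds because the state is stationary and the estimator may discard the echoes received during $u$.

\section{Proof of Theorem \ref{thm:linear} (Gain is linear in self-noise)}\label{apd:linear}
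Fix a strategy $f$ of length $n$.
For every $t\geq1$, generate in advance the vector $\zeta_t=(Z_t(x))_{x\in\mathcal X}$ of the echoes that the different inputs would return.
These vectors are independent given the states, and the law of $\zeta_t$ depends only on $S_t$.
The inputs are then a causal deterministic function $X^n(\zeta)$.
Independently, generate outputs $Y_t(x)\sim W_x$ and set $Y_t=Y_t(X_t)$.

In model (F), we draw $\zeta_t$ from $\nu\triangleq\bigotimes_x\nu_x$ with probability $\eta$.
Otherwise we draw its components from $(V(\cdot|x,S_t)-\eta\nu_x)/(1-\eta)$.
The conditional law of $\zeta_t$ then dominates $\eta\nu$.

\subsection{Small Self-Noise Makes the Inputs Predictable}
Let $\hat X_t(Y^{t-1},S^n)$ be the most likely value of $X_t$ given $(Y^{t-1},S^n)$, and let $\varepsilon_t\triangleq\P(X_t\neq\hat X_t)$.
For any input law $P$ with output law $P_Y$, at most one $x$ has $\TV(W_x,P_Y)<\tau/2$.
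Pinsker's inequality gives
\begin{equation}
I(X;Y)=\sum_xP(x)\KL(W_x\|P_Y)\geq\frac{\tau^2}2\Big(1-\max_xP(x)\Big).
\end{equation}
Applying this conditionally on $(Y^{t-1},S^n)$, we obtain
\begin{equation}\label{eqn:predict}
N(f)\geq\sum_{t=1}^nI(X_t;Y_t|Y^{t-1},S^n)\geq\frac{\tau^2}2\sum_{t=1}^n\varepsilon_t.
\end{equation}

\subsection{A Single Echo Rarely Changes the Next Inputs}
Let $\zeta^{(t)}$ be $\zeta$ with coordinate $t$ redrawn independently given the states.
Run $f$ on $\zeta$ and on $\zeta^{(t)}$, with the same states and the same array $(Y_l(x))_{l,x}$.
Each run has the original law, and their inputs agree through time $t$.
Suppose that the inputs first differ at time $l$.
Then the runs share $Y^{l-1}$, hence also $\hat X_l$, and the prediction is wrong in at least one run.
Therefore
\begin{equation}\label{eqn:resample}
\P\big(X^i(\zeta)\neq X^i(\zeta^{(t)})\big)\leq2\sum_{l=t+1}^i\varepsilon_l.
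\end{equation}

\subsection{Decomposition of the Gain}
For a word $w$, put $\delta_j(w)\triangleq J(b_{j-1},X_jw)-J(b_j,w)$.
The first term is the conditional mean of the second given $Z^{j-1}$.
With Lemma \ref{lem:forget}, every fixed $w$ therefore satisfies
\begin{equation}\label{eqn:increment}
E[\delta_j(w)|Z^{j-1}]=0,\qquad|\delta_j(w)|\leq K\rho^{|w|}.
\end{equation}
The sum $\sum_{j=1}^i\delta_j(X_{j+1}^i)$ telescopes to $J(\pi,X^i)-J(b_i,\emptyset)$.
Its term $j=i$ has mean zero, so
\begin{equation}\label{eqn:telescope}
G(f)=\sum_{1\leq j<i\leq n}E[\delta_j(X_{j+1}^i)].
\end{equation}
These terms can be nonzero only because $X_{j+1}^i$ is not fixed in advance.

Below we construct, for each $j$, an input sequence $\tilde X^n$ such that, for all $i>j$,
\begin{equation}\label{eqn:decouple}
E[\delta_j(\tilde X_{j+1}^i)]=0,\qquad\P(\tilde X^i\neq X^i)\leq K'(i-j)\sum_{l=j+1}^i\varepsilon_l,
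\end{equation}
where $K'$ depends only on the model.
This suffices.
By (\ref{eqn:increment}) and (\ref{eqn:decouple}), each term of (\ref{eqn:telescope}) is at most $2K\rho^{i-j}\P(\tilde X^i\neq X^i)$.
Each $l$ lies in at most $k$ intervals $(j,i]$ of length $k$.
Hence, by (\ref{eqn:predict}),
\begin{equation}
G(f)\leq2KK'\sum_{k\geq1}k^2\rho^k\sum_{l=1}^n\varepsilon_l\leq\kappa_0N(f),\qquad
\kappa_0\triangleq\frac{4KK'}{\tau^2}\sum_{k\geq1}k^2\rho^k.
\end{equation}

\subsection{Decoupling in Model (G)}
Take $\tilde X^n=X^n(\zeta^{(j)})$.
The second part of (\ref{eqn:decouple}) follows from (\ref{eqn:resample}) with $K'=2$.
For the first part, condition on the states and on $\zeta^{(j)}$.
This fixes $\tilde X^n$, $X_j$, and the covariance of $b_{j-1}$.
The variable $\delta_j(\tilde X_{j+1}^i)$ then depends only on whether the true echo at time $j$ is a miss.
That event still has probability $1-p_{X_j}$, so the conditional mean is zero.

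\subsection{Decoupling in Model (F)}
Here later echoes carry information about $Z_j$, so we must replace all of them.
Let $\xi_t$ be i.i.d. with law $\nu$, and let $\zeta'$ be a copy of $\zeta$ driven by its own state sequence.
Take both independent of each other and of everything else.
Define hybrid sequences
\begin{equation}
\zeta^{[t]}\triangleq(\zeta_1,\dots,\zeta_{t-1},\ \xi_t,\dots,\xi_{t+r-1},\ \zeta'_{t+r},\zeta'_{t+r+1},\dots),
\end{equation}
with $r$ and $p_*$ as in Appendix \ref{apd:forget}.
Take $\tilde X^n=X^n(\zeta^{[j]})$.
This sequence is a function of $Z^{j-1}$ and of the independent pair $(\xi,\zeta')$, so (\ref{eqn:increment}) gives the first part of (\ref{eqn:decouple}).

For the second part, we use two domination facts.
First, the conditional law of a redrawn coordinate dominates $\eta\nu$.
By (\ref{eqn:resample}), replacing coordinate $t$ of $\zeta$ by an independent sample of $\nu$ changes $X^i$ with probability at most $(2/\eta)\sum_{l=t+1}^i\varepsilon_l$.

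Second,
\begin{equation}\label{eqn:dominate}
\mathrm{Law}(\zeta)\geq\eta^rp_*\,\mathrm{Law}(\zeta^{[t]})\qquad\text{for every }t.
\end{equation}
Indeed, coordinates $t,\dots,t+r-1$ of $\zeta$ are all drawn from $\nu$ with probability $\eta^r$, independently of the states.
Moreover, given everything up to time $t-1$, the law of $S_{t+r}$ is $\Pi^{r+1}(S_{t-1},\cdot)\geq p_*\pi$.

Combining the two facts, replacing any one coordinate of index at least $j$ in any hybrid by an independent sample of $\nu$ changes $X^i$ with probability at most
\begin{equation}\label{eqn:oneStep}
\frac2{\eta^{r+1}p_*}\sum_{l=j+1}^i\varepsilon_l.
\end{equation}
Now replace coordinate $t+r$ of $\zeta^{[t]}$ by $\xi_{t+r}$, and replace coordinate $t$ of $\zeta^{[t+1]}$ by $\xi_t$.
The two results are the same sequence.
In each case the new coordinate is independent of the hybrid that it modifies.
For $t\geq j$, the probability that $X^i(\zeta^{[t]})\neq X^i(\zeta^{[t+1]})$ is thus at most twice (\ref{eqn:oneStep}).
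By causality, $X^i(\zeta^{[i]})=X^i(\zeta)$.
A union bound over $t=j,\dots,i-1$ proves (\ref{eqn:decouple}) with $K'=4/(\eta^{r+1}p_*)$.

\section{Proof of Lemma \ref{lem:coding} (Coding bounds)}\label{apd:coding}
\subsection{Achievability Proof}
Use independent copies of $U$ on consecutive blocks of length $n$, and restart both the strategy and the filter in each block.
By stationarity, a block that uses $f$ has expected total distortion $L(f)$.
Given the states and the strategies, the output blocks are independent.
The state process is mixing, so the block triples $(U,Y^n,S^n)$ form a stationary ergodic sequence.
The information density per block therefore converges to $I(U;Y^n|S^n)$.

Apply Feinstein's lemma with an input constraint \cite{pw}, restricting codewords to those whose average of $L$ is at most $E[L(U)]+\varepsilon$.
This set has probability tending to one.
It follows that $\big(\frac1nI(U;Y^n|S^n),\frac1nE[L(U)]\big)$ is achievable, which proves (\ref{eqn:shannon}).
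If $U$ is a random word, the code is open loop and $L(U)=c(U)$.
Hence $\Fo(\beta)\geq F_n(\beta)$ for every $n$.

\subsection{Converse Proof}
Consider any code, with message $\mathsf M$ and strategy $f_m$ for message $m$.
By Assumption 1, $(\mathsf M,S^n)-X^n-Y^n$ is a Markov chain whose last link is the memoryless channel $W$.
Therefore
\begin{equation}
I(\mathsf M;Y^n|S^n)=I(X^n;Y^n|S^n)-I(X^n;Y^n|\mathsf M,S^n)\leq I(X^n;Y^n)-E[N(f_{\mathsf M})].
\end{equation}
The distortion satisfies
\begin{equation}
n\Delta^{(n)}\geq E[L(f_{\mathsf M})]=E[c(X^n)]-E[G(f_{\mathsf M})].
\end{equation}
With Fano's inequality, these give
\begin{equation}\label{eqn:converse}
(1-P_c^{(n)})\log M-\beta n\Delta^{(n)}\leq nF_n(\beta)+E\big[\beta G(f_{\mathsf M})-N(f_{\mathsf M})\big]+\log2.
\end{equation}
For open loop codes the expectation vanishes.
Thus $\Fo(\beta)\leq\liminf_nF_n(\beta)$, which completes the proof of (\ref{eqn:open}).

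\section{Proof of Theorem \ref{thm:main} (Closed loop equals open loop)}\label{apd:main}
\subsection{Equality Up to the Threshold}
If $\beta\kappa<1$, then (\ref{eqn:kappa}) bounds the expectation in (\ref{eqn:converse}) from above, uniformly in $n$ and in the code.
Dividing by $n$ gives $\Fc(\beta)\leq\Fo(\beta)$, and the reverse inequality is immediate.
Both functions are finite and convex, hence continuous on $(0,\infty)$.
This covers the case $\beta\kappa=1$.
If $\Co$ has such a slope $\beta$ at $D$, then $\Cc(D)\leq\Fc(\beta)+\beta D=\Co(D)$.
This proves (a).

\subsection{The Range of Equality Extends Below Capacity}
For i.i.d. $P^*$ inputs, (\ref{eqn:additive}) shows that $D_0$ exists and that
\begin{equation}\label{eqn:iid}
kD_0\leq E[c(X^k)]\leq kD_0+K_1\qquad\text{for all }k.
\end{equation}
We use two standard facts \cite{pw}.
The capacity-achieving output law $P_Y^*$ of a channel is unique, and $\KL(W_x\|P_Y^*)=C_W$ on the support of $P^*$.
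By linear independence, $(P^*)^{\otimes k}$ is then the only input law that achieves the capacity of $k$ channel uses.

\emph{Step 1: $\Co(D)<C_W$ for $D<D_0$.}
Suppose that open loop codes achieve $(C_W,D)$.
Their input laws satisfy $I(X^n;Y^n)\geq nC_W-o(n)$ and $E[c(X^n)]\leq nD+o(n)$.
Fix $k$, and average the laws of the $\lfloor n/k\rfloor$ consecutive input blocks of length $k$.
By subadditivity and concavity of mutual information, the averaged law has mutual information at least $kC_W-o(1)$.
It therefore converges to $(P^*)^{\otimes k}$.
By (\ref{eqn:additive}), its expected cost is at most $kD+K_1+o(1)$.
Now (\ref{eqn:iid}) gives $kD_0\leq kD+K_1$ for every $k$, so $D\geq D_0$.

\emph{Step 2: $\Fo(\beta)>C_W-\beta D_0$ for every $\beta>0$.}
Repeating $w$ and using (\ref{eqn:additive}), we may assume that $c(w)\leq nD_0-K_1-1$, where $n=|w|$.
Form $m$ independent blocks, each equal to $w$ with probability $\delta$ and i.i.d. $P^*$ otherwise.
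The output law of a block is $P_\delta=(1-\delta)(P_Y^*)^{\otimes n}+\delta W_w$, where $W_w$ is the output law for $w$.
The mutual information of a block is
\begin{equation}
nC_W-\KL\big(P_\delta\|(P_Y^*)^{\otimes n}\big)\geq nC_W-\delta^2\chi,
\end{equation}
where $\chi$ is the chi-square divergence of $W_w$ from $(P_Y^*)^{\otimes n}$.
It is finite because $W_x\leq P_Y^*/P^*(x)$ on the support of $P^*$.

If $j$ copies of $w$ are inserted, the other symbols form at most $j+1$ i.i.d. runs.
By (\ref{eqn:additive}) and (\ref{eqn:iid}), the expected cost is then at most $mnD_0-j+K_1$.
Letting $m\to\infty$ in (\ref{eqn:open}) gives
\begin{equation}
\Fo(\beta)\geq C_W-\beta D_0+(\beta\delta-\delta^2\chi)/n.
\end{equation}
The last term is positive for small $\delta$.

\emph{Step 3.}
By Theorem \ref{thm:linear}, we can choose $\beta>0$ with $\beta\kappa\leq1$.
Let $D^*$ maximize $\Co(D)-\beta D$.
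A maximizer exists because the region is closed, $D\geq0$, and $R\leq C_W$.
Step 2 forces $D^*<D_0$, and Step 1 then gives $\Co(D^*)<C_W$.
By concavity, $\Co$ has a slope in $[0,\beta]$ at every $D\geq D^*$.
Part (a) now proves (b).

\section{Proof of Theorem \ref{thm:sharp} (Critical rate)}\label{apd:sharp}
\subsection{The Open Loop Curve}
The beam $\Gamma_i$ is a function of both $X_i$ and $Y_i$.
Hence $I(X^n;Y^n)\leq H(\Gamma^n)+\sum_iE[C_{\Gamma_i}]$, with equality for conditionally independent capacity-achieving payloads.
By the Gibbs variational principle, $nF_n(\beta)$ is the logarithm of the sum in (\ref{eqn:pressure}).
The maximizing beam distribution is
\begin{equation}\label{eqn:gibbs}
\mu_n(\gamma^n)=\exp\Big(\sum_iC_{\gamma_i}-\beta c(\gamma^n)-nF_n(\beta)\Big).
\end{equation}
This proves (\ref{eqn:pressure}).

By (\ref{eqn:holder}), the limit $\phi(\dots,\gamma_{-1},\gamma_0)\triangleq\lim_kJ(\pi,\gamma_{-k}^0)$ exists and is H\"older continuous.
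The cost $c(\gamma^n)$ differs from the corresponding sum of $n$ shifts of $\phi$ by at most $K_1$.
So (\ref{eqn:pressure}) is the topological pressure of $C_{\gamma_0}-\beta\phi$.
On a full shift, the pressure of $\psi-\beta\phi$ is real analytic in $\beta\in\mathbb R$ whenever $\psi$ and $\phi$ are H\"older continuous \cite{ruelle}.

An analytic convex function is either affine or strictly convex.
By concave duality, $\Co(D)=\inf_{\beta\geq0}[\Fo(\beta)+\beta D]$.
In the affine case, $\Co$ equals $C_W$ wherever it is finite.
In the strictly convex case, we obtain the stated parametrization.
Moreover, $D(\beta)$ is interior to the domain of $\Co$, and $\beta$ is the only slope of $\Co$ there.

The equality in (a) follows from Theorem \ref{thm:main}.
For the strict inequality, it suffices to prove that $\Fc(\beta)>\Fo(\beta)$.
Indeed, suppose that $\Cc$ and $\Co$ agree at $D(\beta)$.
A supporting line of $\Cc$ at that point also supports $\Co$, so its slope is $\beta$.
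This forces $\Fc(\beta)=\Fo(\beta)$.

\subsection{Achievability Proof Below the Critical Rate}
Let $\beta\kappa>1$, and set $K_2\triangleq2\beta K_1+2\beta K_1/(1-\rho)$.
By (\ref{eqn:kappa}), there is a beam strategy $f$ of some length $n$ with
\begin{equation}\label{eqn:goodStrategy}
\beta G(f)-N(f)\geq K_2+2.
\end{equation}
We insert $f$ sparsely into the optimal open loop input.

\begin{enumerate}
\item \textit{Strategy generation:}
Draw a beam word from $\mu\triangleq\mu_{mn}$, and cut it into blocks $\Theta_1,\dots,\Theta_m$ of length $n$.
Flag each block independently with probability $\delta$.
The strategy $U$ sends $\Theta_k$ in an unflagged block and runs $f$ afresh in a flagged block.
For each slot and each beam, also draw an independent capacity-achieving payload symbol, to be sent if that beam is used.
Denote this array by $\mathbf a$.
Write $\boldsymbol\Gamma=(\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_m)$ for the beam blocks actually sent, and $\mathbf S,\mathbf Y$ for all the states and outputs.

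\item \textit{Analysis of the rate:}
The array $\mathbf a$ is independent of $(\boldsymbol\Gamma,\mathbf S)$.
Also $H(\boldsymbol\Gamma|U,\mathbf S)\leq\delta mN(f)$, since only flagged blocks are random given $U$.
Therefore
\begin{align}
I(U,\mathbf a;\mathbf Y|\mathbf S)
&\geq I(U;\boldsymbol\Gamma|\mathbf S)+I(\mathbf a;\mathbf Y|\boldsymbol\Gamma,\mathbf S)\nonumber\\
&\geq H(\boldsymbol\Gamma|\mathbf S)-\delta mN(f)+\sum_iE[C_{\Gamma_i}]\nonumber\\
&=mnF_{mn}(\beta)+\beta E[c(\boldsymbol\Gamma)]-\mathcal E-\delta mN(f).\label{eqn:rate}
\end{align}
The last step uses (\ref{eqn:gibbs}), with $\mathcal E\triangleq E[\KL(P_{\boldsymbol\Gamma|\mathbf S}\|\mu)]$.

\item \textit{Analysis of expected distortion:}
Fix a value of $U$ with $j$ flags.
The flagged blocks and the maximal unflagged runs form at most $2j+1$ segments.
Restarting the filter on each segment bounds $L(U)$ by the sum of the segment distortions.
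By (\ref{eqn:additive}), $c(\boldsymbol\Gamma)$ is at least the sum of the segment costs minus $2jK_1$.
Unflagged segments have zero gain, so
\begin{equation}\label{eqn:gain}
E[c(\boldsymbol\Gamma)]-E[L(U)]\geq\delta m\,(G(f)-2K_1).
\end{equation}

\item \textit{Analysis of the divergence $\mathcal E$:}
Let $\mu(\cdot|u)$ be the law under $\mu$ of the next block given the preceding blocks $u$.
Suppose that $u,u'$ have equal length and agree in their last $l$ symbols.
By (\ref{eqn:holder}), the quantities $c(uv)-c(u)$ and $c(u'v)-c(u')$ differ by at most $K_1\rho^l$ for every continuation $v$.
Hence
\begin{equation}\label{eqn:ratio}
\max_w\log\frac{\mu(w|u)}{\mu(w|u')}\leq2\beta K_1\rho^l.
\end{equation}
Changing one block changes $c$ by at most $nK+K_1$.
Thus $\mu(w|u)\geq\mu_*$ for some $\mu_*\in(0,1)$ that does not depend on $m$, $u$, $w$, or $\delta$.

Condition on $\mathbf S$, $\boldsymbol\Gamma^{k-1}$, $\Theta^{k-1}$, and the first $k-1$ flags.
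The law of $\boldsymbol\Gamma_k$ is then $P_k=(1-\delta)\mu(\cdot|\Theta^{k-1})+\delta P_f$, where $P_f$ is the law of the beams of $f$ in block $k$ given $\mathbf S$.
The chain rule and the convexity of divergence give
\begin{align}
\mathcal E&\leq\sum_{k=1}^mE\big[\KL\big(P_k\|\mu(\cdot|\boldsymbol\Gamma^{k-1})\big)\big]\nonumber\\
&\leq\sum_{k=1}^mE\Big[\KL\big(P_k\|\mu(\cdot|\Theta^{k-1})\big)+\max_w\log\frac{\mu(w|\Theta^{k-1})}{\mu(w|\boldsymbol\Gamma^{k-1})}\Big].
\end{align}
The first term is at most the chi-square divergence, which is at most $\delta^2/\mu_*$.
The second term vanishes if no earlier block is flagged.
If the latest flagged block is $k-1-j$, an event of probability at most $\delta$, then (\ref{eqn:ratio}) applies with $l=jn\geq j$.
Summing over $j\geq0$ gives
\begin{equation}\label{eqn:divergence}
\mathcal E\leq m\Big(\frac{\delta^2}{\mu_*}+\frac{2\beta K_1\delta}{1-\rho}\Big).
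\end{equation}
\end{enumerate}

Insert (\ref{eqn:goodStrategy}), (\ref{eqn:rate}), (\ref{eqn:gain}), and (\ref{eqn:divergence}) into (\ref{eqn:shannon}), and let $m\to\infty$.
We obtain
\begin{equation}
\Fc(\beta)\geq\Fo(\beta)+\frac\delta n\Big(2-\frac\delta{\mu_*}\Big).
\end{equation}
Taking $\delta=\mu_*$ proves (a).

\subsection{Echoes at the Decoder}
In open loop, the echoes are independent of the message given $(Y^n,S^n)$.
The open loop function is therefore unchanged.
In closed loop, (\ref{eqn:shannon}) holds with output $(Y^n,Z^n)$, by the same proof.

Use the construction above, and let $\zeta$ be the array of Appendix \ref{apd:linear}, now indexed by beams.
The beam $\Gamma_i$ is a function of $(U,Z^{i-1})$, and $Z^{i-1}$ is a function of $(\Gamma^{i-1},\zeta)$.
With $\mathbf Z$ denoting all the echoes,
\begin{equation}
I(U;\boldsymbol\Gamma,\mathbf Z|\mathbf S)\geq\sum_iH(\Gamma_i|\Gamma^{i-1},Z^{i-1},\mathbf S)\geq H(\boldsymbol\Gamma|\mathbf S,\zeta).
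\end{equation}
The payload contributes $\sum_iE[C_{\Gamma_i}]$ as before.
So (\ref{eqn:rate}) holds for the output $(\mathbf Y,\mathbf Z)$ without the term $\delta mN(f)$, and with $(\mathbf S,\zeta)$ in place of $\mathbf S$ in the definition of $\mathcal E$.
The proof of (\ref{eqn:divergence}) is unchanged, with $P_f$ now a point mass.

In place of (\ref{eqn:goodStrategy}), we thus need only $\beta G(f)\geq K_2+2$.
If $\kappa>0$, then $\sup_fG(f)=\infty$ by (\ref{eqn:kappa}), so such an $f$ exists for every $\beta>0$.
The supporting line argument above then proves (b).

\section{Proof of Theorem \ref{thm:kalman} (Scalar Kalman filter)}\label{apd:kalman}
At $\beta=0$, the law (\ref{eqn:gibbs}) is i.i.d. and uses beam $0$ with positive probability.
In a slot with beam $0$, the expected variance exceeds that of a transmitter that always senses by at least $pQ^2/(Q+\Lambda)$.
So $-\frac d{d\beta}\Fo(0)$ exceeds the distortion $D_1$ of always sensing.
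Since $\Fo(\beta)\geq-\beta D_1$ for all $\beta\geq0$, the function $\Fo$ is not affine.

If $p=1$, the posterior variances are functions of the beams.
Then $G\equiv0$ and $\kappa=0$.
From now on, let $0<p<1$.

\subsection{An Identity for the Gain}
Let $P_t\in[0,\sigma^2]$ be the posterior variance, and let $\Psi(P,w)\triangleq\sum_{k=1}^{|w|}J(P,w^k)$.
One step of the filter forms $\tilde P=\alpha P+Q$.
On a detection it then applies $\Upsilon(\tilde P)=\tilde P\Lambda/(\tilde P+\Lambda)$, whose derivative lies in $[0,\Lambda^2/(Q+\Lambda)^2]$.
By the chain rule,
\begin{equation}\label{eqn:slopes}
\alpha^kq^k\leq\partial_PJ(P,w^k)\leq\alpha^k,\qquad
\partial_PJ(P,0\cdots0)=\alpha^k,\qquad
\partial_PJ(P,1\cdots1)\leq\alpha^k\tilde q^k,
\end{equation}
where all words have length $k$.

Fix a beam strategy of length $n$, and let $\mathcal F_t\triangleq\sigma(S^n,\Gamma^t)$.
For deterministic $P$, define
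\[
\Psi_t(P)\triangleq E[\Psi(P,\Gamma_{t+1}^n)|\mathcal F_t],\qquad
\Psi_t^+(P)\triangleq E[\Psi(P,\Gamma_{t+1}^n)|\mathcal F_{t+1}].
\]
Whether sensing at time $t+1$ would miss is independent of $(P_t,\mathcal F_{t+1})$.
Hence $E[\Psi_t^+(P_t)]=E[P_{t+1}]+E[\Psi_{t+1}(P_{t+1})]$.
Also $E[\Psi_0(P_0)]=E[c(\Gamma^n)]$ and $\Psi_n=0$.
Summing over $t$ gives $G(f)=\sum_{t=0}^{n-1}E[\Psi_t(P_t)-\Psi_t^+(P_t)]$.

Let $\lambda_t\triangleq\P(\Gamma_{t+1}=1|\mathcal F_t)$.
When $0<\lambda_t<1$, put
\begin{equation}
\Phi_t(P)\triangleq E[\Psi(P,\Gamma_{t+1}^n)|\mathcal F_t,\Gamma_{t+1}=0]-E[\Psi(P,\Gamma_{t+1}^n)|\mathcal F_t,\Gamma_{t+1}=1],
\end{equation}
and put $\Phi_t=0$ otherwise.
Then $\Psi_t-\Psi_t^+=(\Gamma_{t+1}-\lambda_t)\Phi_t$, so
\begin{equation}\label{eqn:covariance}
G(f)=\sum_{t=0}^{n-1}E\big[(\Gamma_{t+1}-\lambda_t)\Phi_t(P_t)\big].
\end{equation}

\subsection{Upper Bound}
By (\ref{eqn:slopes}), $|\Phi_t'|\leq\omega(q)$.
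Hence $\Phi_t$ varies by at most $\sigma^2\omega(q)$ on $[0,\sigma^2]$.
Given $\mathcal F_t$, term $t$ of (\ref{eqn:covariance}) has conditional mean $\lambda_t(1-\lambda_t)$ times a difference of two averages of $\Phi_t$.
Using $h_b(\lambda)\geq4\lambda(1-\lambda)\log2$ \cite{topsoe}, we obtain
\begin{equation}
G(f)\leq\sigma^2\omega(q)\sum_tE[\lambda_t(1-\lambda_t)]\leq\frac{\sigma^2\omega(q)}{4\log2}\sum_tE[h_b(\lambda_t)]=\frac{\sigma^2\omega(q)}{4\log2}\,N(f).
\end{equation}

\subsection{Lower Bound}
Repeat the following cycle $m$ times.
Communicate for $l$ slots, and then sense once; call this slot the probe.
In the next $l$ slots, sense if the probe missed, and communicate otherwise.
The beams depend only on the misses of the probes, so $N(f)=mh_b(p)$.

Only the probe times $t$ contribute to (\ref{eqn:covariance}), and at those times $\lambda_t=q$.
The predicted variance at a probe satisfies $\tilde P_t\geq s_l\triangleq\sigma^2(1-\alpha^{l+1})$.
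The miss is independent of $(\tilde P_t,\mathcal F_t)$, so the probe contributes
\begin{equation}
pq\,E\big[\Phi_t(\tilde P_t)-\Phi_t(\Upsilon(\tilde P_t))\big].
\end{equation}
Here $\tilde P_t-\Upsilon(\tilde P_t)=\tilde P_t^2/(\tilde P_t+\Lambda)\geq s_l^2/(s_l+\Lambda)$.
By (\ref{eqn:slopes}),
\begin{equation}
\Phi_t'\geq\omega_l\triangleq\sum_{k=1}^l\alpha^k(1-\tilde q^k)-\frac{\alpha^{l+1}}{1-\alpha},
\end{equation}
which is positive for large $l$.
Thus $G(f)\geq mpq\,\omega_ls_l^2/(s_l+\Lambda)$.

Letting $m\to\infty$ in (\ref{eqn:kappa}), and then $l\to\infty$, proves the lower bound in (\ref{eqn:kappaBounds}).
For $\Lambda=0$ and $p=1/2$, we have $\tilde q=q$ and $pq/h_b(p)=1/(4\log2)$.
The two bounds then coincide, and $\omega(1/2)=\alpha/((1-\alpha)(2-\alpha))$ gives the stated slope.

\end{document}
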